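# The Price of Non-Identical Corruption in Adversarial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard model of corrupted training data gives the learner i.i.d. samples from a distribution within total variation distance $\beta$ of the truth. We ask how much harder learning becomes if the adversary may choose a different such distribution for each sample. We determine the worst case over all learning problems with bounded loss. For fixed $\beta$, a problem solvable with $n$ identically corrupted samples is solvable with $O(n^{3/2}\log n)$ non-identically corrupted samples, and some problems need this many. If the original learner tolerates the larger budget $\beta+\eta$, the exact order is $n\log n/(\eta+n^{-1/2})$. The upper bound comes from one resampling rule, which never inspects the data and deliberately repeats some of the samples. The lower bounds hold for all learners.

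## 1 Introduction

Training data are often gathered from many sources, and there is no reason for all sources to be corrupted in the same way. Yet many guarantees in robust learning assume one corrupted distribution shared by all samples. This is so in Huber's model [1]. It is also so in the framework of Xu, Bello and Honorio [2], where the data follow $Q^n$ for some $Q$ within total variation (TV) distance $\beta$ of the original distribution $P$. In their Remark 1, these authors observe that their lower bounds also apply to data from $Q_1\times\cdots\times Q_n$. This suggests the converse question: *how much does the adversary gain by letting $Q_i$ depend on $i$?*

Earlier comparisons of adversaries mostly concern whether the adversary sees the sample. Bateni and Dalalyan [3] arrange several contamination models in a hierarchy. Canonne et al. [4] separate adaptive outliers from outliers fixed in advance for Gaussian mean testing, and conjecture a further separation from Huber's model. Following Blanc et al. [5], Blanc and Valiant [6] show that subsampling from $O(n^4\log^2|\mathcal X|)$ points on a domain $\mathcal X$ protects any $n$-sample robust learner against adaptive corruption, and hence against fixed outliers. Garg et al. [7] study testing from non-identical sources with no budget.

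For our question, the best general bound we know is the elementary one. A random subsample of size $n$ from $N$ independent observations is within TV distance $n^2/(2N)$ of an i.i.d. sample from their average law (cf. [8]). Thus $O(n^2)$ observations suffice. We show that this is optimal for subsampling, but not for learning.

Our contributions are the following.

1. We give a resampling rule that turns $O(n\log n/(\eta+n^{-1/2}))$ non-identically corrupted samples with budget $\beta$ into $n$ identically corrupted samples with budget $\beta+\eta$. It does not depend on the sample space or on the problem.

2. We prove a matching lower bound, including the logarithm, uniformly over $\eta\ge0$ with $\beta+\eta$ bounded away from $1/2$. In particular, at equal budgets the two adversaries are polynomially separated, and the exact exponent is $3/2$.

3. We show that uniformity testing already attains the bound for fixed $\eta>0$. We also extend the reduction to average budgets and to Huber's model.

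## 2 A Brief Review of the Minimax Risk under a Budget

All sample spaces are standard Borel. A *learning problem* consists of a family $\mathcal P$ of distributions on a space $\mathcal X$ and a loss $\ell(P,\cdot)$ with values in $[0,1]$. An example is $\ell(P,\hat\theta)=\mathbb 1[d(\hat\theta,\theta(P))>r]$. Learners may be randomized. Write $\mathcal Q(P,\beta)=\{Q:\mathsf{TV}(Q,P)\le\beta\}$, and define

$$
\mathcal R^{\rm iid}_n(\beta)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \sup_{Q\in\mathcal Q(P,\beta)}\mathbb E_{Q^n}\,\ell(P,\hat\theta),
$$

$$
\mathcal R^{\rm ind}_N(\beta)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \sup_{Q_1,\dots,Q_N\in\mathcal Q(P,\beta)}\mathbb E_{Q_1\times\cdots\times Q_N}\,\ell(P,\hat\theta).
$$

Both risks are nonincreasing in the sample size, and $\mathcal R^{\rm iid}_n(\beta)\le\mathcal R^{\rm ind}_n(\beta)$. Let $N^*(n,\beta,\eta,\delta)$ be the smallest $N$ such that

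$$
\mathcal R^{\rm ind}_N(\beta)\le \mathcal R^{\rm iid}_n(\beta+\eta)+\delta\qquad\text{for every learning problem.}
$$

In a *testing problem*, $\mathcal P$ is split into hypotheses $H_0$ and $H_1$, and the loss indicates a wrong answer. We use Le Cam's bound for mixtures.

**Lemma 1 (Le Cam; see [9]).** For $j=0,1$, let $\mathbb M_j$ be a mixture of sample laws available to the adversary under $H_j$. Then the minimax risk is at least $(1-\mathsf{TV}(\mathbb M_0,\mathbb M_1))/2$.

## 3 On the Statistical Limits of Non-Identical Corruption

The following is our main result.

**Theorem 1.** Fix $0<\beta\le\bar\beta<1/2$ and $0<\delta<1/2$. There are $c,C,n_0>0$, depending only on these numbers, such that for all $n\ge n_0$ and $0\le\eta\le\bar\beta-\beta$,

$$
c\,\frac{n\log n}{\eta+n^{-1/2}}\ \le\ N^*(n,\beta,\eta,\delta)\ \le\ C\,\frac{n\log n}{\eta+n^{-1/2}}.
$$

We prove the upper bound in this section and the lower bound in Section 4.1.

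The difficulty is that the outliers may be distinct fixed points. An i.i.d. sample from a distribution on those points contains repetitions, so a reduction must repeat outliers. It cannot recognize them, so it must repeat inliers too. We choose the number of repetitions so that it admits two explanations. For outliers, it is explained by i.i.d. sampling from atoms. For inliers, it is explained by clean sampling together with a few additional atoms, whose mass is charged to the adversary.

The next lemma constructs this number. Poisson mixtures with matching moments are a standard device for lower bounds in distribution testing [10, 11], and the use of Chebyshev polynomials follows Wu and Yang [11]. Here the device serves as an algorithm.

**Lemma 2.** Let $J\ge2$ be an integer and $L=J/11$. Let $t>0$ satisfy $s:=11Jt\le1/4$. There are random variables $\Lambda,\Lambda'\in[0,L]$ and a number $t'\in[(1-s)t,\,t]$ such that

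$$
\mathbb E\Lambda=t,\qquad \mathbb E\Lambda'=t-t',\qquad \mathbb E\Lambda^2=\mathbb E\Lambda'^2\le Lst,\qquad \Pr[\Lambda'>0]\le s^2,
$$

and the following holds. Put $\tau=t'/\Pr[\Lambda'=0]$. Let $M\sim\mathrm{Poi}(\Lambda)$. Let $M'\sim\mathrm{Poi}(\Lambda')$ when $\Lambda'>0$, and $M'\sim\mathrm{Ber}(\tau)$ when $\Lambda'=0$. Then $\mathsf{TV}(M,M')\le t2^{-J}$.

*Proof.* Let $x_j=L\sin^2(j\pi/(2J))$ for $0\le j\le J$. Then $x_0=0$ and $x_1\ge L/J^2=t/s>t$. Lagrange interpolation gives

$$
p(t)=\sum_{j=0}^Jc_j\,p(x_j),\qquad c_j=\prod_{i\ne j}\frac{t-x_i}{x_j-x_i},
$$

for every polynomial $p$ of degree at most $J$. Since $x_0<t<x_1$, we have $c_0>0$, and $c_j$ has sign $(-1)^{j-1}$ for $j\ge1$. Hence, with a common normalizer $Z\ge1$,

$$
\nu=\frac1Z\Big(\delta_t+\sum_{j\ge2\text{ even}}|c_j|\,\delta_{x_j}\Big),\qquad
\nu'=\frac1Z\Big(c_0\,\delta_0+\sum_{j\text{ odd}}c_j\,\delta_{x_j}\Big)
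$$

are probability measures whose first $J$ moments agree.

The identity $p(L\sin^2\vartheta)=\sin^2(J\vartheta)$ defines a polynomial of degree $J$, and $p(x_j)=\mathbb 1[j\text{ odd}]$. Since $|\sin J\vartheta|\le J|\sin\vartheta|$,

$$
\nu'((0,L])\le\sum_{j\text{ odd}}c_j=p(t)\le J^2t/L=s.
$$

For $x>0$, set $\Pr[\Lambda=x]=t\nu(\{x\})/x$ and $\Pr[\Lambda'=x]=t\nu'(\{x\})/x$. These masses sum to at most $1$ and at most $ts/x_1\le s^2$, respectively. Put the remaining mass at zero, and let $t'=t\nu'(\{0\})$. The first moments are then as stated. Both second moments equal $t\int x\,d\nu=t\int x\,d\nu'\le Lst$.

For $m\ge1$,

$$
\Pr[M=m]=\frac tm\int e^{-x}\frac{x^{m-1}}{(m-1)!}\,\nu(dx).
$$

The same formula holds for $M'$ and $\nu'$, with the atom at zero giving the Bernoulli part. Expanding $e^{-x}$ and cancelling the equal moments, we obtain

$$
\mathsf{TV}(M,M')\le\sum_{m\ge1}\big|\Pr[M=m]-\Pr[M'=m]\big|
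\le t\sum_{r>J}\frac{(2L)^r}{r!}\le t\sum_{r>J}\Big(\frac{2e}{11}\Big)^r\le t2^{-J}.\qquad\blacksquare
$$

A TV adversary can also remove mass, so even the inliers are not identically distributed. The next lemma shows that thinning hides this. Related approximations appear in [12, 13]. Deriving Poisson approximation from a functional inequality follows the idea of [14]. We identify multisets with counting measures, and write $\mathrm{PP}(\lambda)$ for the law of a Poisson process with intensity $\lambda$.

**Lemma 3.** Let $P$ and finitely many $P_i$ be distributions with $P_i\le HP$ for a number $H$. Let $F$ contain each index $i$ independently with probability $f_i>0$. Independently, let $B_i\sim\mathrm{Ber}(\tau)$ and $Y_i\sim P_i$, where $0<\tau\le1/2$. Put $\xi=\sum_{i\in F}B_i\delta_{Y_i}$ and $\lambda=\tau\sum_if_iP_i$. Then

$$
\mathbb E_F\,\mathsf{TV}\big(\mathrm{Law}(\xi\mid F),\mathrm{PP}(\lambda)\big)\le\sqrt{2H\tau}.
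$$

*Proof.* Fix $F$, and put $r_i=\tau f_i$ and $\tau_i=\tau\mathbb 1[i\in F]$. Let $\Pi_i\sim\mathrm{PP}(r_iP_i)$ be independent, and let $\Pi=\sum_i\Pi_i$. Relative to the law of $(\Pi_i)_i$, the family $(\mathbb 1[i\in F]B_i\delta_{Y_i})_i$ has density $\tilde G=\prod_ig_i(|\Pi_i|)$, where

$$
g_i(0)=e^{r_i}(1-\tau_i),\qquad g_i(1)=e^{r_i}\tau_i/r_i,\qquad g_i(m)=0\quad(m\ge2).
$$

Thus $\xi$ has density $G(\Pi)=\mathbb E[\tilde G\mid\Pi]$ relative to $\mathrm{PP}(\lambda)$.

Choose versions of $w_i=r_i\,dP_i/d\lambda$ that are nonnegative and sum to one everywhere. Given $\Pi$, its points receive independent labels, with $x$ receiving label $i$ with probability $w_i(x)$. We use this description to define $G$ on every finite configuration. Adding a point to $\Pi_i$ multiplies $\tilde G$ by

$$
V_i=\mathbb 1[\Pi_i=0]\,\frac{\tau_i}{r_i(1-\tau_i)}.
$$

Therefore $G(\Pi+\delta_x)=\mathbb E[\tilde GW(x)\mid\Pi]$, where $W(x)=\sum_iw_i(x)V_i$. By the triangle inequality in conditional $L^2$,

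$$
\Big(\sqrt{G(\Pi+\delta_x)}-\sqrt{G(\Pi)}\Big)^2\le\mathbb E\big[\tilde G(\sqrt{W(x)}-1)^2\mid\Pi\big]\le\mathbb E\big[\tilde G(W(x)-1)^2\mid\Pi\big].
$$

Propositions 1 and 2 in the appendix now give

$$
\mathsf{TV}\big(\mathrm{Law}(\xi\mid F),\mathrm{PP}(\lambda)\big)^2\le\mathrm{Var}\sqrt{G}\le\int\mathbb E\big[\tilde G(W(x)-1)^2\big]\,\lambda(dx).
$$

Change measure by $\tilde G$ and average over $F$. The $V_i$ are then independent and distributed as $\mathbb 1[i\in F,B_i=0]/(f_i(1-\tau))$. Each has mean one and variance at most $2/f_i$. The average of the right side is therefore at most

$$
\sum_i\frac2{f_i}\int w_i^2\,d\lambda=2\tau\sum_i\int w_i\,dP_i\le2H\tau.
$$

Jensen's inequality completes the proof. $\blacksquare$

**The resampling rule.** Given $X_1,\dots,X_N$, apply Lemma 2 with $t=2n/N$, and draw independent copies $M_1,\dots,M_N$ of $M$. Form the multiset with $M_i$ copies of $X_i$. Output $n$ of its elements, drawn uniformly without replacement. If it has fewer than $n$ elements, output $n$ copies of $X_1$.

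**Theorem 2.** Let $n\ge2$, let $J\ge2\log_2n$ be an integer, and suppose that $\zeta:=88nJ/N\le1$. Let $\beta>0$, $\eta\ge0$ and $\beta+\eta\le1/2$. Suppose that $X_i\sim Q_i$ are independent and

$$
\frac1N\sum_{i=1}^N\mathsf{TV}(Q_i,P)\le\beta.
$$

Then the law of the output is within TV distance

$$
\Delta=\frac8n+\frac1{\sqrt J}+\frac J{\zeta n}+(\zeta-\eta)_+\sqrt{\frac n\beta}
$$

of a mixture of laws $Q^n$ with $Q\in\mathcal Q(P,\beta+\eta)$.

*Proof.* In Lemma 2 we have $s=\zeta/4$. Let $\alpha_i=1-\mathsf{TV}(Q_i,P)$ if this number is at least $s$, and let $\alpha_i=0$ otherwise. Put $I=\{i:\alpha_i>0\}$, and let $P_i=(Q_i\wedge P)/\alpha_i$ for $i\in I$. For suitable distributions $R_i$,

$$
Q_i=\alpha_iP_i+(1-\alpha_i)R_i,\qquad P_i\le P/s,\qquad \sum_i\alpha_i\ge N(1-\beta-s).
$$

Only the smallest overlaps were discarded. Hence $I$ is nonempty, and the average of $\alpha_i$ over $I$ is at least $1-\beta$. Since $\alpha_iP_i\le P$, it follows that

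$$
\bar P:=\frac{\sum_{i\in I}\alpha_iP_i}{\sum_{i\in I}\alpha_i}\quad\text{satisfies}\quad(1-\beta)\bar P\le P.\tag{1}
$$

Generate $X_i$ by declaring $i$ an inlier with probability $\alpha_i$, and then sampling from $P_i$ or $R_i$ accordingly.

*Step 1: the repeated inliers.* Replace $M_i$ by an independent copy of $M'$ for each inlier. By Lemma 2, this changes the law by at most $Nt2^{-J}\le2/n$.

Let $A_i$ be the copy of $\Lambda$ or $\Lambda'$ used at index $i$. Let $F$ be the set of inliers with $A_i=0$. Condition on $F$ and on $(A_i,X_i)_{i\notin F}$. The multiset is then the sum of two independent parts. One is a Poisson process with intensity $\Gamma=\sum_{i\notin F}A_i\delta_{X_i}$. The other is the process $\xi$ of Lemma 3, with $f_i=\alpha_i\Pr[\Lambda'=0]$ and $H=1/s$.

*Step 2: the remaining inliers.* Replace $\xi$ by an independent Poisson process with intensity

$$
\tau\sum_{i\in I}f_iP_i=u\bar P,\qquad u=t'\sum_i\alpha_i\ge2n(1-\beta-2s).
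$$

Since $\tau\le t/(1-s^2)\le2t$, Lemma 3 bounds the cost by $\sqrt{4t/s}\le J^{-1/2}$. Given $\Gamma$, the multiset now has law $\mathrm{PP}(u\bar P+\Gamma)$.

*Step 3: the total mass.* Let $m=u+\sum_iA_i$. The $A_i$ are independent and $\mathbb EA_i=t-\alpha_it'$. Thus $\mathbb Em=2n$ and $\mathrm{Var}\,m\le NLst=2nLs$. By Chebyshev's inequality, $|m-2n|\le2ns$ except with probability $L/(2ns)\le J/(\zeta n)$.

Fix $\Gamma$ in this event. Since $m\ge3n/2$, the process has fewer than $n$ points with probability at most $6/n$. Given that it has at least $n$ points, the output is i.i.d. from

$$
Q=(1-b)\bar P+bR,\qquad b=1-\frac um\le1-\frac{1-\beta-2s}{1+s}\le\beta+\zeta.
$$

Here $R$ is the normalization of $\Gamma$, and is arbitrary if $\Gamma=0$.

*Step 4: the budget.* Let $b'=\min(b,\beta+\eta)$ and $Q'=(1-b')\bar P+b'R$. By (1), both $P$ and $Q'$ dominate $(1-\beta-\eta)\bar P$. Hence $Q'\in\mathcal Q(P,\beta+\eta)$. If $b'\ne b$, then $\beta\le b'\le1/2$. Data processing and Pinsker's inequality then give

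$$
\mathsf{TV}(Q^n,Q'^n)\le\sqrt{\frac n2\,\mathrm{KL}(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(b'))}\le\sqrt{\frac{n(b-b')^2}{2b'(1-b')}}\le(\zeta-\eta)_+\sqrt{\frac n\beta}.
$$

Adding the errors proves the theorem. $\blacksquare$

*Proof of the upper bound in Theorem 1.* Take

$$
J=\lceil2\log_2n\rceil,\qquad \zeta_0=\eta+\frac\delta2\sqrt{\beta/n},\qquad N=\lceil88nJ/\zeta_0\rceil.
$$

Then $\zeta_0/2\le\zeta\le\zeta_0$, so $\Delta\le\delta/2+o(1)$ uniformly in $\eta$. Run any $n$-sample learner on the output of the rule. Since the loss lies in $[0,1]$, its risk exceeds its worst i.i.d. risk at budget $\beta+\eta$ by at most $\Delta$. $\blacksquare$

**Remark 1.** Subsampling without repetitions cannot give the conclusion of Theorem 2 when $N=o(n^2)$, whatever the output budget. Let $P$ be uniform on $[-1,0]$ and $Q_i=(1-\beta)P+\beta\delta_i$. With probability tending to one, a subsample has at least $\beta n/2$ points in $[N]=\{1,\dots,N\}$, all of them distinct. Under any i.i.d. law, $r$ points falling in $[N]$ are distinct with probability at most $e^{-r(r-1)/(2N)}$. So the TV distance to every mixture of i.i.d. laws tends to one.

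## 4 Applications

We first give two testing problems that together prove the lower bound. We then apply the reduction to other types of corruption. Table 1 summarizes the rates.

**Table 1.** Number of non-identically corrupted samples needed, in the worst case, to replace $n$ identically corrupted ones. The budget $\beta$ is fixed.

| Budget tolerated by the i.i.d. learner | Order of $N^*$ | Lower bound |
|---|---|---|
| $\beta+\eta$, with $\eta>0$ fixed | $n\log n$ | Lemma 4 |
| $\beta+\eta$, with $n^{-1/2}\le\eta=o(1)$ | $n\log n/\eta$ | Lemma 6 |
| $\beta$ | $n^{3/2}\log n$ | Lemma 6 |

### 4.1 Learning problems that attain the bound

Write $U_S$ for the uniform distribution on a finite set $S$.

**Lemma 4 (Uniformity testing).** Fix $0<\beta\le\bar\beta<1/2$, $\gamma\in(2\bar\beta,1)$ and $\varepsilon>0$. On $[k]$, test $H_0:P=U_{[k]}$ against $H_1:\mathsf{TV}(P,U_{[k]})\ge\gamma$. There are $c,C>0$ such that, for large $k$,

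$$
\mathcal R^{\rm iid}_n(\bar\beta)\le\varepsilon\ \text{ if }n\ge Ck/\log k,\qquad
\mathcal R^{\rm ind}_N(\beta)\ge\tfrac12-\varepsilon\ \text{ if }N\le ck.
$$

*Proof.* Write $U=U_{[k]}$. Under identical corruption, $\mathsf{TV}(Q,U)$ is at most $\bar\beta$ under $H_0$, and at least $\gamma-\bar\beta>\bar\beta$ under $H_1$. Proposition 3 gives the first claim.

For the second, let $\rho=(1-\gamma)/6$. Let $S$ contain each element of $[k]$ independently with probability $\rho$, and put

$$
\sigma_x=\frac{1-\rho}\rho\big(\mathbb 1[x\in S]-\rho\big),\qquad\bar\sigma=\frac1k\sum_x\sigma_x.
$$

Since $\rho\le1/2$, every moment of $\sigma_x$ is nonnegative. Expanding the product therefore shows that

$$
w(z):=\mathbb E\prod_{i=1}^N(1+\sigma_{z_i}/\beta)\ge1\qquad\text{for all }z\in[k]^N.
$$

Under $H_0$, the adversary draws $z$ with probability $k^{-N}w(z)/Z$, where the normalizer satisfies $Z\ge1$. It then uses $Q_i=(1-\beta)U+\beta\delta_{z_i}$. Summing over each $z_i$ shows that the sample has law

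$$
\frac1Z\,\mathbb E\,\mu_S^{\,N},\qquad\mu_S(x)=\frac1k\Big(1+\sigma_x+\frac{1-\beta}\beta\,\bar\sigma\Big).\tag{2}
$$

Here $\mu_S$ is a signed measure with $\sum_x|\mu_S(x)|\le1+1/(\beta\rho)$.

Suppose that $|\bar\sigma|\le\beta\rho$. Then $\mu_S\ge0$, because $1+\sigma_x\ge\rho$. Its mass is $1+\bar\sigma/\beta\ge1/2$. Moreover $\mu_S(S^c)\le2\rho$ and $U(S)\le2\rho$. The normalization of $\mu_S$ is therefore at distance at least $1-6\rho=\gamma$ from $U$, so it belongs to $H_1$.

By Hoeffding's inequality, the event $|\bar\sigma|>\beta\rho$ contributes to (2) a signed measure of $\ell_1$ norm at most

$$
2\exp\Big(-2k\beta^2\rho^4+\frac N{\beta\rho}\Big).
$$

This tends to zero if $N\le\beta^3\rho^5k$. Thus (2) is within $o(1)$ of a mixture of uncorrupted sample laws from $H_1$, and Lemma 1 applies. $\blacksquare$

For small $\eta$ we need a statistic that detects light atoms and cannot be inflated much by a few heavy ones. The following one is in the spirit of the smoothed estimators of [15].

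**Lemma 5.** For $h\ge1$, let $\phi(0)=0$ and

$$
\phi(j)=j-\frac{(-h)^{j-1}j!}{(2j-1)!}\qquad(j\ge1).
$$

If $Y\sim\mathrm{Poi}(\lambda)$, then

$$
\tfrac17\lambda\min(1,h\lambda)\le\mathbb E\phi(Y)\le2\lambda\min(1,h\lambda),\qquad\mathrm{Var}\,\phi(Y)\le63e^{2h}\,\mathbb E\phi(Y).
$$

*Proof.* With $y=\sqrt{h\lambda}$, summing the series gives $\mathbb E\phi(Y)=\lambda\big(1-e^{-\lambda}\frac{\sin y}y\big)$. The bounds on the mean follow from

$$
\frac{\min(1,y^2)}7\le1-\frac{\sin y}y\le\frac{y^2}6,\qquad\Big|\frac{\sin y}y\Big|\le1,\qquad 1-e^{-\lambda}\le\lambda.
$$

Next, $(2j-1)!\ge j!(j-1)!$ gives $|\phi(j)-j|\le e^h$. The increments of $\phi$ are therefore at most $3e^h$ in absolute value. Also $\phi(1)=\phi(0)$. Proposition 2 yields $\mathrm{Var}\,\phi(Y)\le9e^{2h}\lambda\min(1,\lambda)$, which implies the claim. $\blacksquare$

Our second problem has sample space $[D]\sqcup2^{[D]}$. Call the elements of $[D]$ *tokens* and the subsets of $[D]$ *lists*. Put $p=(1-2\beta)/4$. For $S\subseteq[D]$, let $C_S$ be the law of a list that contains all of $S$, and contains every other token independently with probability $p$. The hypotheses are

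$$
H_0:\ P=C_S\ \text{ for some }|S|=N,\qquad
H_1:\ P=(1-2\beta)C_S+2\beta U_S\ \text{ for some }|S|=K.
$$

The lists let the learner check whether an observed token lies in $S$. When $D$ is huge, they do not reveal $|S|$. To imitate $H_1$, the adversary under $H_0$ must insert tokens from its limited supply. A non-identical adversary can avoid ever repeating one, while an identical adversary cannot.

**Lemma 6 (Certified tokens).** Fix $\beta\in(0,1/2)$ and $\varepsilon\in(0,1)$. There are $\eta_0,c,n_0>0$ with the following property. If $n\ge n_0$, $0\le\eta\le\eta_0$ and $N\le cn\log n/(\eta+n^{-1/2})$, then for suitable $K$ and $D$,

$$
\mathcal R^{\rm iid}_n(\beta+\eta)\le\varepsilon,\qquad\mathcal R^{\rm ind}_N(\beta)\ge\tfrac12-\varepsilon.
$$

*Proof.* Fix an integer $K\ge\max(n^3,N^2/\varepsilon)$.

**Non-identical corruption.** Under $H_0$, draw distinct tokens $s_1,\dots,s_N$ uniformly, let $S$ be their set, and use $Q_i=(1-\beta)C_S+\beta\delta_{s_i}$. Under $H_1$, draw $S$ uniformly among sets of size $K$, and use $Q_i=(1-\beta)C_S+\beta U_S$. In both cases $\mathsf{TV}(Q_i,P)=\beta$.

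The positions of the tokens have the same law in both cases. Condition on them, and let $r$ be their number. Under $H_1$, also condition on the observed tokens being distinct, at a cost of at most $N^2/(2K)\le\varepsilon/2$. In both cases the observed tokens are now uniform and distinct, and every list contains them.

What remains is the incidence matrix of the $N-r$ lists and the other $D-r$ tokens. Its entries are independent $\mathrm{Ber}(p)$, except that $a$ uniformly chosen columns are set to one. Here $a=N-r$ under $H_0$ and $a=K-r$ under $H_1$. The likelihood ratio against the matrix with no planted columns is

$$
\binom Oa\Big/\Big[\binom{D-r}a\,p^{(N-r)a}\Big],
$$

where $O$ counts the all-ones columns. Under the unplanted law, $O/D\to p^{N-r}$ in probability as $D\to\infty$. So the ratio tends to one in probability, and hence in $L^1$, since its mean is one. There are finitely many values of $r$. For large $D$ the two sample laws are therefore within $\varepsilon$, and Lemma 1 applies.

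**Identical corruption.** Split the sample into three blocks of size $\lfloor n/3\rfloor$. Let $b=Q([D])$ be the probability of observing a token, and let $\hat b$ be the fraction of tokens in the first block. Choose $\kappa=\kappa(\varepsilon)\ge1$ so that $|\hat b-b|\le\kappa/\sqrt n$ with probability at least $1-\varepsilon/2$. Put

$$
\omega=\eta+\kappa/\sqrt n,\qquad n'=n/4,\qquad h=(\log n)/8.
$$

With $\eta_0=\min(p,\beta)/6000$ and $n$ large, we have $\omega\le\min(p,\beta)/3000$ and $h\ge1$.

Call a token *certified* if at least a fraction $2p$ of the second block consists of lists containing it. Draw $\mathrm{Poi}(n')$ observations from the third block, and let $Y_z$ count the occurrences of token $z$. The block runs out with probability $o(1)$. We may therefore treat the $Y_z$ as independent $\mathrm{Poi}(n'Q(z))$ variables. The test applies the following rules in order.

1. If $\hat b>\beta+\omega$, answer $H_1$. If $\hat b<\beta-\omega$, answer $H_0$.
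2. If $\sum_{z\text{ certified}}Y_z<\beta n'/2$, answer $H_0$.
3. Answer $H_0$ if $T:=\sum_{z\in[D]}\phi(Y_z)>26\omega n'$, and $H_1$ otherwise.

All $o(1)$ terms in this analysis are uniform in $Q,\eta,K,D$. We have $b\le\beta+\eta$ under $H_0$ and $b\ge\beta-\eta$ under $H_1$. When $\hat b$ is accurate, rule 1 never errs, and it gives an answer whenever $|b-\beta|>2\omega$. It remains to show that rules 2 and 3 err with probability $o(1)$ when $|b-\beta|\le2\omega$. By Lemma 5,

$$
\mathrm{Var}\,T\le63n^{1/4}\,\mathbb ET,\qquad\text{while}\qquad\omega n'\ge\sqrt n/4.\tag{3}
$$

*Under $H_1$.* The measure $(P-Q)_+$ has mass at most $\beta+\eta$. At least $2\beta-b\ge\beta-2\omega$ of this lies on tokens, so at most $3\omega$ lies on lists. For $z\in S$, an observation is therefore a list containing $z$ with probability at least $4p-3\omega\ge3p$. Apply Hoeffding's inequality and a union bound over the at most $n$ tokens of the independent third block. With probability $1-o(1)$, all of those in $S$ are certified. Since $Q(S)\ge\beta-\eta\ge3\beta/4$, rule 2 gives an answer with probability $o(1)$.

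Next, $Q\wedge P$ has mass at least $\beta-\eta$ on tokens. Hence

$$
\sum_{z\in[D]}(Q(z)-P(z))_+\le b-\beta+\eta\le3\omega.
$$

Since $P(z)\le1/K$, tokens with $Q(z)>2/K$ have total mass at most $6\omega$. Applying Lemma 5 separately to these tokens and to the others,

$$
\mathbb ET\le12\omega n'+4hn'^2/K\le13\omega n'.
$$

By (3) and Chebyshev's inequality, rule 3 errs with probability $O(n^{-1/4})$.

*Under $H_0$.* The measure $(Q-P)_+$ puts mass $b\ge\beta-2\omega$ on tokens, so it puts at most $3\omega$ on lists. For $z\notin S$, an observation is therefore a list containing $z$ with probability at most $p+3\omega\le3p/2$. As before, with probability $1-o(1)$, no third-block token outside $S$ is certified. If $Q(S)\le\beta/4$, rule 2 thus answers correctly with probability $1-o(1)$.

Suppose instead that $Q(S)>\beta/4$. Since $|S|=N$, tokens with $Q(z)\ge\beta/(8N)$ have total mass at least $\beta/8$. By Lemma 5,

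$$
\mathbb ET\ge\frac{\beta n'}{56}\min\Big(1,\frac{\beta n\log n}{256N}\Big)\ge52\omega n'.
$$

The last inequality holds with $c=\beta^2/(10^6\kappa)$, because $\omega\le\beta/3000$ and $\omega\le\kappa(\eta+n^{-1/2})$. By (3), rule 3 errs with probability $O(n^{-1/4})$.

The total error is at most $\varepsilon/2+o(1)$. $\blacksquare$

*Proof of the lower bound in Theorem 1.* Choose $\varepsilon>0$ with $2\varepsilon+\delta<1/2$. If $\eta\le\eta_0$, apply Lemma 6. If $\eta>\eta_0$, apply Lemma 4 with $k=\lfloor c'n\log n\rfloor$, where $c'$ is small enough that $Ck/\log k\le n$. This gives $N^*\ge c''n\log n$ for some $c''>0$, which suffices because $\eta+n^{-1/2}>\eta_0$. $\blacksquare$

### 4.2 Other types of corruption

Theorem 2 needs only an average budget, while the lower bounds respect the budget at every sample. Hence Theorem 1 also holds when the adversary may divide a total budget of $\beta N$ among the samples as it likes.

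The reduction also preserves purely additive corruption.

**Corollary 1 (Huber's model).** Take the parameters of Theorem 2. Suppose that a learner has risk at most $r$ on $n$ i.i.d. samples from $(1-b)P+bR$, for all $P\in\mathcal P$, all $R$ and all $b\le\beta+\eta$. After resampling, it has risk at most $r+\Delta$ on independent samples from

$$
Q_i=(1-b_i)P+b_iR_i,\qquad\frac1N\sum_ib_i\le\beta.
$$

*Proof.* In the proof of Theorem 2, use $1-b_i$ in place of $1-\mathsf{TV}(Q_i,P)$, and take $P_i=P$. Then $\bar P=P$, so $Q'=(1-b')P+b'R$ with $b'\le\beta+\eta$. $\blacksquare$

Taking $b_i\in\{0,1\}$ and point masses $R_i$ gives the oblivious contamination model of [4].

## 5 Discussion

Theorem 1 shows the value of a safety margin in the budget. A learner designed for a slightly larger fixed budget withstands non-identical corruption at the cost of a logarithmic factor in the sample size. With no margin, the factor can be $\sqrt n\log n$. The transition occurs at $\eta\asymp n^{-1/2}$, the precision with which $n$ samples reveal a mixing weight.

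The reduction adds little computation. It draws $N$ multiplicities from an explicit distribution, reads at most $n$ of the observations, and calls the learner once.

It also transfers lower bounds. If a problem needs $N$ samples under non-identical corruption, then it needs $\Omega(N/\log N)$ under identical corruption with any larger fixed budget and a slightly smaller target risk. For example, the second claim of Lemma 4 recovers the known $\Omega(k/\log k)$ bound for tolerant uniformity testing [10, 16].

## 6 Concluding Remarks

We determined, up to constants, the worst-case cost of allowing the corrupted distribution to vary across samples. The constants depend on $\beta$, and our bounds do not identify the correct dependence as $\beta\to0$. In addition, the problem attaining the exponent $3/2$ has a very large sample space. It remains open how small that space can be, and whether a standard parametric problem shows the same gap.

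## Appendix A: Propositions

We use the following published results.

**Proposition 1 (Le Cam's inequality [9, Chapter 2]).** If $\mathbb M_1$ has density $G$ with respect to $\mathbb M_0$, then

$$
\mathsf{TV}(\mathbb M_0,\mathbb M_1)^2\le1-\big(\mathbb E_{\mathbb M_0}\sqrt G\big)^2=\mathrm{Var}_{\mathbb M_0}\sqrt G.
$$

**Proposition 2 (Poincaré inequality [18, Chapter 18]).** If $\Pi\sim\mathrm{PP}(\lambda)$ and $\mathbb Ef(\Pi)^2<\infty$, then

$$
\mathrm{Var}\,f(\Pi)\le\mathbb E\int\big(f(\Pi+\delta_x)-f(\Pi)\big)^2\,\lambda(dx).
$$

In particular, if $Y\sim\mathrm{Poi}(\lambda)$, then $\mathrm{Var}\,f(Y)\le\lambda\,\mathbb E(f(Y+1)-f(Y))^2$.

**Proposition 3 ([16, 17]).** For all $a,\varepsilon>0$ there is a constant $C$ with the following property. For every $k\ge2$, there is an estimator that, given $\lceil Ck/\log k\rceil$ i.i.d. samples from any distribution $Q$ on $[k]$, estimates $\mathsf{TV}(Q,U_{[k]})$ within $a$ with probability at least $1-\varepsilon$.
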